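# Cross-Validation Without Capacity: Sharp Bounds for Maximum-Margin Classifiers in Arbitrary Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Anthony and Holden introduced the adaptive cross-validation estimate, which counts a held-out example as an error unless it is classified with the margin attained in training. Their bounds involve covering numbers and are no better than those for resubstitution. They asked whether natural algorithms admit better ones. We show that for the maximum-margin algorithm the capacity term can be removed altogether, for every function class and every distribution. With $n$ examples and $m$ folds, the probability that at most $K\le m/2$ folds contain an error, while the hypothesis trained on the whole sample has true error at least $\epsilon\le 1/2$, is at most

$$\frac{90(K+1)}{m\left((1-\epsilon)^{-n/m}-1\right)}.$$

For leave-one-out we obtain $(K+1)/((n+1)\epsilon)$. The same bounds hold for ordinary cross-validation of any penalised minimiser of the number of training errors. They are optimal up to a constant factor, and they lead to a characterisation of the valid confidence bounds. Validation at any fixed fraction, less than one, of the training margin admits no such bound.

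**Keywords:** Cross-Validation, Leave-One-Out, Maximum Margin, Sanity-Check Bounds, Error Estimation, Neural Networks

## 1 Introduction

Cross-validation is most needed when the hypothesis class is so rich that the training error means nothing. The general bounds for it, however, apply when the class is small enough for the training error to be reliable already. Kearns and Ron [17] called these 'sanity-check' bounds.

Anthony and Holden [2] proved bounds of this kind for classification by real-valued functions. They also proposed an *adaptive* estimate, in which the margin demanded on the held-out data is the margin achieved in training. They observed that their method, which treats all large-margin algorithms at once, cannot separate this estimate from resubstitution. They left open whether another method could do so for particular algorithms, and whether training errors could be allowed.

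We answer both questions for the algorithms that optimise their training criterion exactly. The main example is the algorithm that maximises the margin over an arbitrary class $\mathcal H$. The class may be non-convex and may have infinite fat-shattering dimension at every scale. The algorithm may be unstable, and its output need not be determined by a small part of the sample. We prove that the adaptive estimate nevertheless bounds the true error of the hypothesis trained on the whole sample. The guarantee is multiplicative, and we determine its exact form up to an absolute constant. We also show that resubstitution, ordinary cross-validation, and cross-validation at any smaller fraction of the training margin can all report zero for this algorithm when its true error is close to one.

Section 2 fixes notation and Section 3 describes earlier work. Section 4 isolates the property of optimisation that we use. Section 5 presents the probability theorems and the matching lower bounds. Section 6 gives the resulting performance bounds, and Section 7 applies them to neural networks. The proofs are in Section 8, and Section 9 lists some open problems.

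## 2 Error estimation

Let $P$ be a distribution on $Z=X\times\{-1,1\}$, and let $\mathcal H$ be a class of functions from $X$ to $[-1,1]$. The *error* of $f$ and its *error at margin* $\gamma$ are

$$\mathrm{er}_P(f)=P\{\mathrm{sgn}f(x)\ne y\},\qquad \mathrm{er}^\gamma_P(f)=P\{yf(x)<\gamma\}.$$

If $\gamma>0$ then $\mathrm{er}_P(f)\le \mathrm{er}_P^\gamma(f)$. For a sample $\mathbf w$, we write $\mathrm{er}^\gamma_{\mathbf w}(f)$ for the proportion of its examples with $yf(x)<\gamma$, and $\mathrm{mar}(f,\mathbf w)$ for the least value of $yf(x)$ on it.

The training sample $\mathbf z$ consists of $n$ independent examples from $P$. It is divided into $m\ge2$ *folds* $\mathbf z_1,\dots,\mathbf z_m$, each of size $n'=n/m$. We allow $m=n$, which is leave-one-out. For a learning algorithm $L$, put $h=L(\mathbf z)$ and $h_i=L(\mathbf z\backslash\mathbf z_i)$. The cross-validation estimate at margin $\gamma$ is

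$$\mathrm{est}^m_{CV,\gamma}(L,\mathbf z)=\frac1m\sum_{i=1}^m \mathrm{er}^\gamma_{\mathbf z_i}(h_i).$$

The *adaptive estimate* $\mathrm{Mest}^m_{\rm CV}(L,\mathbf z)$ of [2] takes $\gamma$ to be the least of $\mathrm{mar}(h,\mathbf z)$ and the numbers $\mathrm{mar}(h_i,\mathbf z\backslash\mathbf z_i)$. It is defined to be $1$ if this $\gamma$ is not positive.

We assume the usual measurability conditions throughout. A randomised algorithm is covered by using one random seed for all its runs.

## 3 Previous related work

### 3.1 Sanity-check bounds

The following result is our point of comparison. Here $\mathcal N_\infty$ is the uniform covering number and $\log$ is the binary logarithm.

**Theorem 1 (Anthony and Holden [2])** *Let $n>m\ge3$. With probability at least $1-\delta$, if the adaptive margin $\gamma$ is positive, then*

$$\mathrm{er}_P(h)<\mathrm{Mest}^m_{\rm CV}(L,\mathbf z)+\max\left\{\sqrt{\frac{2m}n},\ \frac{2m}n\log\frac{4m}{\delta\gamma}+\frac{4m}n\log\mathcal N_\infty\left(\mathcal H,\frac\gamma4,n+\frac nm\right)\right\}.$$

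The bounds of Holden [16] and of Kearns and Ron [17] for training-error minimisation depend in a similar way on the VC dimension. Recent work gives sharp margin bounds for the support vector machine [15], again in terms of capacity, and minimax lower bounds for the mean squared error of cross-validation [18].

### 3.2 Unbiasedness and stability

Cross-validation is unbiased for the expected error at sample size $n-n'$. This does not prevent it from being far too small much of the time. Suppose that the labels are fair coins and that the algorithm always predicts the product of its training labels. Its error is $1/2$, but its leave-one-out estimate is zero with probability $1/2$.

Blum, Kalai and Langford [5] give guarantees for arbitrary algorithms, but these concern a randomly chosen fold hypothesis $h_i$, and not $h$. Capacity-free bounds for $h$ are known under stability assumptions [6, 11, 17]. Optimisation over a general class need not satisfy such assumptions.

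### 3.3 Compression

Capacity can also be replaced by the size of a subsample that determines the output [8, 14]. The closest result to ours is that of Campi and Garatti [7]. They bound the error in terms of the number of examples whose individual removal changes the solution, which is a leave-one-out count. Their *non-degeneracy* assumption is that these examples by themselves determine the solution. Under that assumption they obtain stronger conclusions than are possible in our setting.

Without it, the leave-one-out count can be much smaller than any compression set. Consider the rule that memorises its sample, under the uniform distribution on $n/\lambda$ points. The leave-one-out count is about $ne^{-\lambda}$, whereas a compression set needs about $n(1-e^{-\lambda})/\lambda$ examples. We know of no earlier bound for general optimisers that uses the observed leave-one-out count alone.

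## 4 Algorithms that optimise

### 4.1 Ordered algorithms

The following definition is a form of the LP-type axioms of Sharir and Welzl [19], with no bound on the combinatorial dimension.

**Definition 2** An *ordered algorithm* assigns to each non-empty sample $\mathbf w$ a *candidate* $c(\mathbf w)$ in a totally ordered set. The assignment does not depend on the order of the examples. Each candidate $c$ specifies a hypothesis, which the algorithm outputs, and an *acceptance set* $A(c)\subseteq Z$. For every sample $\mathbf w$ and example $z$,

$$c(\mathbf wz)=c(\mathbf w)\ \text{ if } z\in A(c(\mathbf w)),\qquad c(\mathbf wz)>c(\mathbf w)\ \text{ otherwise.}\tag{1}$$

We say that $c$ *rejects* the examples outside $A(c)$, and we write

$$\rho(\mathbf w)=1-P\big(A(c(\mathbf w))\big).$$

In the two examples below, we assume that the optimum is attained and that ties are resolved by taking the first optimiser in a fixed order on $\mathcal H$.

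**Maximum margin.** The candidates are pairs $(\gamma,f)$, ordered by decreasing $\gamma$ and then by $f$, with acceptance set $\{yf(x)\ge\gamma\}$. The algorithm takes the first candidate that accepts the whole sample. Adding an example can only eliminate candidates, so (1) holds. Here $\rho(\mathbf z)=\mathrm{er}^\gamma_P(h)$, where $\gamma=\mathrm{mar}(h,\mathbf z)$.

**Penalised empirical risk minimisation.** Let $\ell$ be a non-negative loss, and let $\Omega$ be a penalty that does not depend on the sample or its size. The algorithm minimises $J_{\mathbf w}(f)=\Omega(f)+\sum_{z\in\mathbf w}\ell(f,z)$, and we assume that the minimum is finite. Its candidate is the lexicographically least pair $(J_{\mathbf w}(f),f)$, with acceptance set $\{z:\ell(f,z)=0\}$. Adding an example decreases no pair, and it leaves the least pair unchanged exactly when the example is accepted. So (1) holds.

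With the zero-one loss, the second example includes empirical and structural risk minimisation, and $\rho(\mathbf z)=\mathrm{er}_P(h)$. With a hinge or ramp loss vanishing from $\gamma$ onwards, it includes soft-margin algorithms, and $\rho(\mathbf z)=\mathrm{er}^\gamma_P(h)$. With a loss taking the values $0$ and $\infty$, it includes minimum-norm and minimum-description-length interpolation.

### 4.2 Essential folds

Property (1) extends to blocks of examples. Adding a block leaves the candidate unchanged if all its examples are accepted. Otherwise the candidate increases, as one sees by adding a rejected example first.

Call the fold $\mathbf z_i$ *essential* if $c(\mathbf z\backslash\mathbf z_i)<c(\mathbf z)$. Equivalently, the candidate trained without that fold rejects one of its examples. Let $k(\mathbf z)$ be the number of essential folds. For the zero-one loss, $k(\mathbf z)$ is the number of folds that contain an ordinary cross-validation error.

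For the maximum-margin algorithm, put $\gamma=\mathrm{mar}(h,\mathbf z)$ and $\gamma_i=\mathrm{mar}(h_i,\mathbf z\backslash\mathbf z_i)$. Then $\gamma_i\ge\gamma$, so $\gamma$ is the margin used by the adaptive estimate. We adopt one convention about equality: *when $\gamma_i>\gamma$, an example of $\mathbf z_i$ with $yh_i(x)=\gamma$ is counted as an error.*

A fold is then essential exactly when it contains a counted example. This is immediate if $\gamma_i=\gamma$. If $\gamma_i>\gamma$, the fold is essential, and it contains a counted example because $\mathrm{mar}(h_i,\mathbf z)\le\gamma$. Thus, whenever $\gamma>0$,

$$\mathrm{er}_P(h)\le\rho(\mathbf z),\qquad k(\mathbf z)\le n\,\mathrm{Mest}^m_{\rm CV}(L,\mathbf z),\tag{2}$$

and the second relation is an equality for leave-one-out.

If maximisers are unique, the convention can be dropped at the cost of adding one to the bound on $k(\mathbf z)$. Indeed, an essential fold with no example strictly below $\gamma$ then has $h_i=h$ and $\gamma_i>\gamma$. It therefore contains every example at which $h$ has margin $\gamma$, and at most one fold can do so.

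## 5 Results for ordered algorithms

### 5.1 Main probability theorems

In this subsection, the distribution $P$ and the ordered algorithm are arbitrary.

**Theorem 3** *For every non-increasing $g:\{0,\dots,m\}\to[0,\infty)$,*

$$\mathbf E\left[\left(1-(1-\rho(\mathbf z))^{n'}\right)g(k(\mathbf z))\right]\le\frac1{m+1}\sum_{j=0}^m g(j).$$

*In particular, for leave-one-out, any integer $K\ge0$ and any $\epsilon>0$,*

$$P^n\{k(\mathbf z)\le K,\ \rho(\mathbf z)\ge\epsilon\}\le\frac{K+1}{(n+1)\epsilon}.$$

For larger folds there is an additional exponential gain. Define

$$\psi(\epsilon)=(1-\epsilon)^{-n/m}-1.$$

**Theorem 4** *For every integer $0\le K\le m/2$ and every $0<\epsilon\le1/2$,*

$$P^n\{k(\mathbf z)\le K,\ \rho(\mathbf z)\ge\epsilon\}\le\frac{90(K+1)}{m\,\psi(\epsilon)}.$$

Part of this is familiar. If a fold is not essential, then $h$ was obtained without it and has passed a test on $n'$ fresh examples. The standard argument for such tests [1] bounds the probability in Theorem 4 by $2(1-\epsilon)^{n'}$. That bound is vacuous for leave-one-out, and it does not improve as the estimate decreases. Theorems 3 and 4 show that the value of the estimate controls the error even when no single fold is large enough to serve as a test.

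The next result bounds overestimation when the sample size is random.

**Theorem 5** *Let $n$ be uniform on $\{N+1,\dots,2N\}$, and let $\hat e=k(\mathbf z)/n$ be the leave-one-out estimate. Then*

$$\mathbf E\,\big|\,\mathbf E[\hat e\mid c(\mathbf z)]-\rho(\mathbf z)\big|\le\frac2N,\qquad \mathbf E\left[\frac{\hat e}{\rho(\mathbf z)+1/N}\right]\le2.$$

So the estimate is almost unbiased *conditionally on the hypothesis produced*. This contrasts with least squares, for which Bates, Hastie and Tibshirani [4] show that cross-validation estimates an average over training samples.

### 5.2 Characterising the valid bounds

All our lower bounds use a single sigmoid unit. Let $\sigma(u)=\tanh(u/2)$ and

$$\mathcal U_D=\{x\mapsto\sigma(w\cdot x):\|w\|_1\le1\},\qquad x\in[-1,1]^D.$$

In each construction the maximiser of the margin is unique, the margin is positive, and the convention of Section 4.2 has no effect.

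Suppose that, on seeing $j\le K$ essential folds, we assert that the error is less than $b(j)$. The next theorem determines the worst-case probability that the assertion is false.

**Theorem 6** *Let $K\le m/2$, let $b:\{0,\dots,K\}\to(0,1/2]$ be non-decreasing, and put*

$$\Lambda=\frac1m\sum_{j=0}^K\frac1{\psi(b(j))}.$$

1. *For every ordered algorithm and every $P$,*
$$P^n\{k(\mathbf z)\le K,\ \rho(\mathbf z)\ge b(k(\mathbf z))\}\le360\,\Lambda.$$
2. *There are $D$ and $P$ such that the maximum-margin algorithm for $\mathcal U_D$ satisfies*
$$P^n\{k(\mathbf z)\le K,\ \mathrm{er}_P(h)\ge b(k(\mathbf z))\}\ge\tfrac1{16}\min\{1,\Lambda\}.$$

Thus, for $\delta<1/16$ and up to a constant factor, $b$ is valid at confidence $1-\delta$ if and only if $\Lambda\le\delta$. Taking $b$ constant shows that Theorem 4 is sharp for all admissible $n,m,K$ and $\epsilon$.

### 5.3 Discussion

The form of these results is forced in several further respects.

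**Theorem 7** *Fix $n$, $m$ and $\eta>0$. Each statement below holds for the maximum-margin algorithm for $\mathcal U_D$, for a suitable $D$.*

1. *For every $\theta\in(0,1)$ there is a $P$ such that, with probability at least $1-\eta$, we have $\mathrm{er}_P(h)\ge1-\eta$ and $\mathrm{est}^m_{CV,\theta\gamma}(L,\mathbf z)=0$, where $\gamma=\mathrm{mar}(h,\mathbf z)$.*
2. *There is a $P$ such that, with probability at least $1/4$, we have $\mathrm{er}_P(h)=1/2$ and $\mathrm{Mest}^m_{\rm CV}(L,\mathbf z)\le12m/n$.*
3. *There is a $P$ such that $\mathrm{er}_P(h)=1/2$ with probability at least $1-\eta$, while the adaptive leave-one-out estimate is within total variation distance $\eta$ of the uniform distribution on $\{0,1/n,\dots,1\}$.*
4. *Let $C>1$, and allow $D$ to depend on $C$. For every estimator based on $\mathbf z$, there is a $P$ under which it is within a factor $C$ of $\mathrm{er}_P(h)$ with probability at most $\eta$.*

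Part 1 shows that the margin chosen in [2] is the right one. In that example the resubstitution and ordinary cross-validation estimates are also zero, while Theorems 3 and 4 continue to apply to the adaptive estimate.

Part 2 determines how many folds are needed. By (2), Theorem 4 applies when there is on average at most half an error per fold. With twelve errors per fold, the hypothesis may be no better than guessing. To certify an estimate of size $e$ without a capacity assumption, one therefore needs $m$ to be at least of order $ne$. A fixed number of folds, such as ten, does not suffice.

Part 3 shows that leave-one-out cannot have a vanishing additive error in this generality. Part 4, which is similar in spirit to [13], shows that no estimator has a two-sided guarantee at every fixed sample size. This explains the random sample size in Theorem 5.

## 6 Performance bounds

### 6.1 The adaptive estimate

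**Theorem 8** *Let $L$ be the maximum-margin algorithm for any class $\mathcal H$. Let $P$ be arbitrary, let $\delta\in(0,1)$, and write $\hat e=\mathrm{Mest}^m_{\rm CV}(L,\mathbf z)$.*

1. *With probability at least $1-\delta$, if $\hat e\le m/(2n)$ and*
$$\epsilon=\frac mn\ln\left(1+\frac{360(n\hat e+1)(1+\ln m)}{m\delta}\right)$$
*is at most $1/2$, then $\mathrm{er}_P(L(\mathbf z))<\epsilon$.*
2. *For leave-one-out, with probability at least $1-\delta$,*
$$\mathrm{er}_P(L(\mathbf z))\le\frac{1+\ln(n+1)}{\delta}\left(\hat e+\frac1n\right).$$

*Both statements also hold for the ordinary cross-validation estimate of any penalised minimiser of the zero-one loss.*

Neither the covering number nor the square-root term of Theorem 1 appears. The price is the multiplicative factor, which is necessary. For leave-one-out and $1\le C\le n/2$, take $b(j)=C(j+1)/n$ for as long as this is at most $1/2$. Then $\Lambda\ge\ln(n/(2C))/(2C)$. By Theorem 6, a factor of order $(\ln n)/\delta$ is required whenever $n^{-1/2}\le\delta<1/16$.

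### 6.2 Algorithms that do not optimise exactly

For an arbitrary algorithm, we can adapt the validation margin to the observed change in the hypothesis. Let $k^*(\mathbf z)$ be the number of folds $\mathbf z_i$ that contain an example with

$$yh_i(x)\le\|h-h_i\|_\infty .$$

Any upper bound on this distance may be used in its place.

**Theorem 9** *Let $L$ be any algorithm that does not depend on the order of the examples. For every $P$, every integer $K\ge0$ and every $\epsilon\in(0,1]$,*

$$P^n\{k^*(\mathbf z)\le K,\ \mathrm{er}_P(h)\ge\epsilon\}\le\frac{2K+1}{(m+1)\left(1-(1-\epsilon)^{n'}\right)}.$$

No stability is assumed here. The distances are those observed on the given sample.

## 7 Application to neural networks

For sigmoid networks with $\ell$ layers and weight bound $V$, the estimation error in [2] contains the factor

$$\left(768/\gamma\right)^{2\ell}(2V)^{\ell(\ell+1)}.$$

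Now take any fixed architecture with continuous activation functions and a compact set of permitted weights. The set of weight vectors that maximise the margin is compact and non-empty, and choosing its lexicographically least member gives an ordered algorithm. Theorem 8 applies, with no dependence on the depth, width, input dimension, weight bound or margin.

For example, let $n=10{,}000$. By Theorem 3, the probability that adaptive leave-one-out counts at most nine errors, while the network has true error at least $2\%$, is less than $5\%$. Theorems 6 and 7 show that the worst case already occurs for a single unit, provided that the number of inputs is unrestricted.

## 8 Proofs

### 8.1 Adding one fold

We compare all the ways of removing one block from an enlarged sample. Counting arguments of this type are used in the sampling lemma of Gärtner and Welzl [12] and, with a tournament, in the analysis of the jackknife+ by Barber, Candès, Ramdas and Tibshirani [3].

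**Lemma 10** *Let $\mathbf u$ consist of blocks $\mathbf u_0,\dots,\mathbf u_m$. Call $i$ rejected if $c(\mathbf u\backslash\mathbf u_i)$ rejects an example of $\mathbf u_i$. List the rejected indices as $i_0,i_1,\dots$ in non-decreasing order of $c(\mathbf u\backslash\mathbf u_i)$. Then $\mathbf u\backslash\mathbf u_{i_t}$ has at least $t$ essential blocks.*

**Proof** Let $i=i_t$, let $j$ precede $i$ in the list, and let $\mathbf v$ be $\mathbf u$ with both blocks removed. Suppose that $\mathbf u_j$ is not essential in $\mathbf u\backslash\mathbf u_i$. Then $c(\mathbf v)=c(\mathbf u\backslash\mathbf u_i)$, and this candidate rejects an example of $\mathbf u_i$. Hence

$$c(\mathbf u\backslash\mathbf u_j)=c(\mathbf v\mathbf u_i)>c(\mathbf v)=c(\mathbf u\backslash\mathbf u_i),$$

contrary to the order of the list. So all $t$ preceding blocks are essential. □

**Proof of Theorem 3** Let $\mathbf u$ consist of $m+1$ independent folds. By Lemma 10,

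$$\sum_{i\text{ rejected}}g\big(k(\mathbf u\backslash\mathbf u_i)\big)\le\sum_{j=0}^m g(j).$$

Each $\mathbf u\backslash\mathbf u_i$ is distributed as $\mathbf z$. Given this sample, $i$ is rejected with probability $1-(1-\rho(\mathbf u\backslash\mathbf u_i))^{n'}$. Taking expectations proves the first statement. For the second, let $g$ be the indicator of $\{0,\dots,K\}$. □

**Proof of Theorem 9** With $\mathbf u$ as above, let $B$ be the set of $i$ such that $k^*(\mathbf u\backslash\mathbf u_i)\le K$ and $L(\mathbf u\backslash\mathbf u_i)$ misclassifies an example of $\mathbf u_i$.

Take distinct $i,j\in B$, and let $f$ be the hypothesis trained without either block. Put $\Delta_i=\|L(\mathbf u\backslash\mathbf u_i)-f\|_\infty$, define $\Delta_j$ similarly, and name the indices so that $\Delta_j\le\Delta_i$. An example of $\mathbf u_j$ misclassified by $L(\mathbf u\backslash\mathbf u_j)$ satisfies $yf(x)\le\Delta_j\le\Delta_i$. So $\mathbf u_j$ is counted in $k^*(\mathbf u\backslash\mathbf u_i)$.

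Every pair in $B$ is therefore counted by one of its members. It follows that $\binom{|B|}2\le K|B|$, so $|B|\le2K+1$. Take expectations as before. □

### 8.2 Rematching the folds

To prove Theorem 4 we split each fold into two parts. The first parts will be used in Theorem 3, and one second part will be used as a fresh test. Random rematching of the parts allows us to use both at once. We need the following inequality for permanents.

**Lemma 11 (Carlen, Lieb and Loss [9])** *If $(F_{jl})$ is a non-negative $m\times m$ matrix and $\pi$ is a uniformly random permutation of $\{1,\dots,m\}$, then*

$$\mathbf E\prod_{j=1}^mF_{j\pi(j)}\le\prod_{j=1}^m\left(\frac1m\sum_{l=1}^mF_{jl}^2\right)^{1/2}.$$

**Lemma 12** *Let $(M_{jl})$ be an $m\times m$ matrix of zeros and ones with row sums $\kappa_j$, and let $0\le K\le m/2$. Put $\beta=2/(5(K+1))$. For a uniformly random permutation $\pi$,*

$$\Pr\Big\{\sum_jM_{j\pi(j)}\le K\Big\}\le\frac{2e}m\sum_{j:\kappa_j<m}e^{-\beta\kappa_j}.$$

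**Proof** Let $J=\{j:\kappa_j<m\}$. Every row outside $J$ contributes one to $\sum_jM_{j\pi(j)}$. So the probability is zero unless $|J|\ge m/2$, which we now assume.

Put $\lambda=1/(K+1)$. Since $\lambda\le1$, concavity gives $(1-e^{-2\lambda})/2\ge\lambda(1-e^{-2})/2\ge\beta$. Apply Markov's inequality and then Lemma 11 with $F_{jl}=e^{-\lambda M_{jl}}$. The probability is at most

$$e^{\lambda K}\prod_j\left(1-(1-e^{-2\lambda})\frac{\kappa_j}m\right)^{1/2}\le e\,\exp\Big(-\frac\beta m\sum_j\kappa_j\Big).$$

The average of all the $\kappa_j$ is at least their average over $J$. By Jensen's inequality, the last expression is therefore at most $(e/|J|)\sum_{j\in J}e^{-\beta\kappa_j}$. □

**Proof of Theorem 4** Write $q=1-\epsilon$, and let $\mathcal P$ be the probability to be bounded. If $q^{n'}>1/3$, Theorem 3 gives

$$\mathcal P\le\frac{K+1}{(m+1)(1-q^{n'})}=\frac{K+1}{(m+1)q^{n'}\psi(\epsilon)}\le\frac{3(K+1)}{m\psi(\epsilon)}.$$

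Suppose instead that $q^{n'}\le1/3$. Let $s$ be the least positive integer with $q^s\le2/3$. Since $q\ge1/2$, we have $q^s>1/3$, and hence $s<n'$.

Write $\mathbf z_j=\mathbf a_j\mathbf d_j$, where $\mathbf a_j$ has length $s$. Put $M_{jl}=1$ if deleting both $\mathbf d_j$ and $\mathbf a_l$ from $\mathbf z$ changes the candidate, and $M_{jl}=0$ otherwise. For an independent uniform permutation $\pi$, consider the sample with folds $\mathbf a_{\pi(j)}\mathbf d_j$. It has distribution $P^n$, it has the same candidate as $\mathbf z$, and it has $\sum_jM_{j\pi(j)}$ essential folds. Apply Lemma 12 conditionally on $\mathbf z$, and use the symmetry between the folds. With $I$ denoting the indicator function, we obtain

$$\mathcal P\le2e\,\mathbf E\left[I\{\rho(\mathbf z)\ge\epsilon,\ \kappa_1<m\}\,e^{-\beta\kappa_1}\right].\tag{3}$$

Let $\mathbf v=\mathbf z\backslash\mathbf d_1$, and let $\kappa(\mathbf v)$ be the number of $l$ with $c(\mathbf v\backslash\mathbf a_l)<c(\mathbf v)$. If $\kappa_1<m$, then for some $l$,

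$$c(\mathbf z)=c(\mathbf v\backslash\mathbf a_l)\le c(\mathbf v)\le c(\mathbf z).$$

In that case $c(\mathbf v)=c(\mathbf z)$. Consequently $\rho(\mathbf v)=\rho(\mathbf z)$, $\kappa(\mathbf v)=\kappa_1$, and $c(\mathbf v)$ accepts all of $\mathbf d_1$. Given $\mathbf v$, this last event has probability $(1-\rho(\mathbf v))^{n'-s}$. So (3) yields

$$\mathcal P\le2e\,q^{n'-s}\,\mathbf E\left[I\{\rho(\mathbf v)\ge\epsilon\}\,e^{-\beta\kappa(\mathbf v)}\right].\tag{4}$$

Now fix $\mathbf d_2,\dots,\mathbf d_m$. The map $\mathbf w\mapsto c(\mathbf w\mathbf d_2\cdots\mathbf d_m)$ is again an ordered algorithm. Apply Theorem 3 to it, with folds $\mathbf a_1,\dots,\mathbf a_m$ and $g(j)=e^{-\beta j}$. Since

$$\sum_{j\ge0}e^{-\beta j}\le1+\frac1\beta\le\frac72(K+1),$$

the expectation in (4) is at most $7(K+1)/(2m(1-q^s))$. Finally, $q^s(1-q^s)\ge2/9$ and $q^{n'}\le1/\psi(\epsilon)$. Therefore

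$$\mathcal P\le\frac{7e(K+1)}m\cdot\frac{q^{n'}}{q^s(1-q^s)}\le\frac{90(K+1)}{m\psi(\epsilon)}.\qquad\square$$

### 8.3 The remaining upper bounds

**Proof of Theorem 6, part 1** The numbers $t_j=1/\psi(b(j))$ are non-increasing. For each $i\ge0$ with $2^i-1\le K$, apply Theorem 4 with error threshold $b(2^i-1)$ and count threshold $\min\{K,2^{i+1}-2\}$. The part of the event on which $2^i-1\le k(\mathbf z)\le2^{i+1}-2$ has probability at most

$$90(2^{i+1}-1)\,t_{2^i-1}/m.$$

For $i=0$ this is $90t_0/m$. For $i\ge1$ it is at most $(360/m)\sum_{j=2^{i-1}}^{2^i-1}t_j$. Summing over $i$ gives the result. □

**Proof of Theorem 8** For part 1, let $b(j)$ be the stated value of $\epsilon$ with $j$ in place of $n\hat e$. Let $K$ be the largest integer $j\in[0,m/2]$ with $b(j)\le1/2$. If there is none, there is nothing to prove. Since $\psi(b)\ge e^{n'b}-1$,

$$\Lambda\le\frac{\delta}{360(1+\ln m)}\sum_{j=0}^K\frac1{j+1}\le\frac\delta{360}.$$

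The hypotheses of part 1 imply that $n\hat e\le K$ and that the margin is positive. Now use (2) and part 1 of Theorem 6.

For part 2, Theorem 3 with $g(j)=1/(j+1)$ gives

$$\mathbf E\left[\frac{\rho(\mathbf z)}{k(\mathbf z)+1}\right]\le\frac{1+\ln(n+1)}{n+1}.$$

Apply Markov's inequality and (2). If the margin is not positive, then $\hat e=1$ and the claim is trivial. For the zero-one loss, (2) holds with the ordinary estimate, and the same proofs apply. □

**Proof of Theorem 5** We use a weighted form of the sampling lemma [12]. Let $g$ be a bounded function of the candidate. Write $\mathbf E_n$ for expectation at sample size $n$, and put $a_n=\mathbf E_n[(1-\rho)g]$.

The last example is inessential exactly when it is accepted by the candidate of the first $n-1$ examples, and then the two candidates agree. By symmetry, $\mathbf E_n[(1-\hat e)g]=a_{n-1}$. Hence $\mathbf E_n[(\hat e-\rho)g]=a_n-a_{n-1}$, and averaging over $n$ gives

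$$\mathbf E[(\hat e-\rho)g]=\frac{a_{2N}-a_N}N.$$

For the first claim, let $g$ be the sign of $\mathbf E[\hat e\mid c]-\rho$. For the second, let $g=1/(\rho+1/N)$, so that $0\le a_n\le N$ and $\rho g\le1$. □

### 8.4 Simulating a list with one unit

Consider a list of $D$ *tests*, each of which accepts or rejects a random object. The last test accepts everything. Fix $\theta\in(0,1)$ and $0<\tau<(1-\theta)/D^2$.

Encode an object as an example with $y=1$. Set $x_t=1-t\tau$ if test $t$ accepts, and give $x_t$ any prescribed value in $[-\theta,\theta]$ otherwise. (Multiplying $(x,y)$ by an independent random sign balances the labels without changing any margin.)

**Lemma 13** *Let $t$ be the first test that accepts all of a non-empty sample. The unique maximum-margin weight vector for $\mathcal U_D$ on that sample is the $t$th unit vector.*

**Proof** Since $\sigma$ is increasing, we may maximise the least value of $w\cdot x$. The $t$th unit vector achieves $1-t\tau$.

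Given $w$ with $\|w\|_1\le1$, let $W_1$ be its total positive weight on tests that accept the whole sample. Let $W_2$ be its total positive weight on the other tests, and let $W_3$ be the total magnitude of its negative weights. If $W_2>0$, one of those other tests has weight at least $W_2/D$, and we choose an example that it rejects. Otherwise we choose any example. At the chosen example,

$$w\cdot x\le(1-t\tau)W_1+\left(1-\frac{1-\theta}D\right)W_2+\theta W_3.$$

The second and third coefficients are strictly smaller than the first. So $w\cdot x\le1-t\tau$, and equality requires $W_1=1$. As later tests have smaller accepting values, equality also requires all the weight to be on test $t$. □

Except in part 1 of Theorem 7, we give every rejection the value $-\theta$. The true error is then the rejection probability of the selected test. In those constructions the tests act independently on each object, in the manner of Derrida's random energy model [10].

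### 8.5 Proof of the lower bounds

**Proof of Theorem 6, part 2** Call a test a *hit* if it accepts all of $\mathbf z$, and a *near miss* if it rejects examples in exactly one fold. Each essential fold gives a different near miss before the first hit. So $k(\mathbf z)$ is at most the number of such near misses.

A test with rejection probability $b(j)$ is a hit with probability $p_j=(1-b(j))^n$. Writing $a=(1-b(j))^{n'}$, it is a near miss with probability

$$\nu_j=m(1-a)a^{m-1}=m\psi(b(j))p_j.$$

Note that $\nu_j\le(1-1/m)^{m-1}\le1/2$.

For $j=0,\dots,K$ in turn, list a group of $\lfloor1/(2\nu_j)\rfloor$ tests with rejection probability $b(j)$. The expected number of near misses in each group is at most $1/2$. Group $j$ has at least $1/(4\nu_j)$ members, so the hit probabilities of all the tests sum to at least $\Lambda/4$. If their running sum ever exceeds $1/4$, cut the list immediately after the first test at which it does so. Then append the test that accepts everything.

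Consider a retained test in group $j$. The probability of an earlier hit is at most $1/4$. By Markov's inequality, the probability of at least $j+1$ earlier near misses is at most $1/2$. By independence, with probability at least $p_j/4$ this test is the first hit and $k(\mathbf z)\le j$. In that event,

$$\mathrm{er}_P(h)=b(j)\ge b(k(\mathbf z)).$$

These events are disjoint for different tests. Their total probability is at least $\frac14\min\{1/4,\Lambda/4\}$. □

**Proof of Theorem 7**

*Part 1.* Let the object be uniform on $\{1,\dots,N\}$, where $N\ge n^2/\eta$. For each non-empty set $T$ of at most $n$ objects, take a test that accepts exactly $T$. Order these tests by $|T|$, and append the test that accepts everything. Give a rejection the value $\theta$ if $|T|<n$, and $-\theta$ if $|T|=n$.

With probability at least $1-\eta$ the sampled objects are distinct. The selected test is then the one for the sample itself, and $\mathrm{er}_P(h)=1-n/N$. Each fold hypothesis has margin $\sigma(\theta)$ on its held-out examples. By concavity of $\sigma$ on $[0,1]$, we have $\sigma(\theta)\ge\theta\sigma(1)\ge\theta\gamma$.

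*Part 2.* For $j=1,\dots,J$, list $8^{jm}2^{-j-1}$ tests with rejection probability $\epsilon_j$, where $(1-\epsilon_j)^{n'}=8^{-j}$. Thus $n'\epsilon_j\le j\ln8$. Follow them by enough tests with rejection probability $1/2$ to contain a hit with probability at least $0.99$, and then by the test that accepts everything.

The first $J$ groups contain a hit with probability at most $\sum_j2^{-j-1}<1/2$. So $\mathrm{er}_P(h)=1/2$ with probability at least $0.49$.

On a sample of $m-1$ folds, group $j$ contains no accepting test with probability at most $\exp(-4^j/2)$. The held-out fold is independent of the selected test. Its expected number of errors is therefore at most

$$\ln8\,\Big(1+\sum_{j\ge2}j\,e^{-4^{j-1}/2}\Big)+n'e^{-4^J/2},$$

which is less than $2.7$ for large $J$. By Markov's inequality, the adaptive estimate exceeds $12/n'$ with probability at most $0.225$. Since $0.49-0.225>1/4$, the result follows.

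*Part 3.* First take an infinite list of tests with rejection probability $1/2$. Consider the $n+1$ patterns 'accept every example' and 'reject only example $i$'. They are equally likely, so their first occurrences in the list come in uniformly random order. Example $i$ is essential exactly when its pattern occurs before the first hit. Hence $k(\mathbf z)$ is uniform on $\{0,\dots,n\}$.

Now cut the list so late that it contains a hit with probability at least $1-\eta$, and append the test that accepts everything.

*Part 4.* Take $J\ge2/\eta$ and $\epsilon_j=(2C^2)^{-j}$ for $1\le j\le J$. No number is within a factor $C$ of two different $\epsilon_j$. Choose the rejection probabilities of the first $D-1$ tests independently, taking the value $\epsilon_j$ with probability proportional to $(1-\epsilon_j)^{-n}$. Choose $D$ so large that one of these tests is a hit with probability at least $1-\eta/2$.

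Given any sample for which this happens, Bayes' rule shows that the rejection probability of the first hit is uniform on $\{\epsilon_1,\dots,\epsilon_J\}$. So any estimator succeeds with probability at most $1/J+\eta/2\le\eta$, averaged over our random choice of $P$. The same bound therefore holds for some fixed $P$. □

## 9 Conclusions and further work

For the maximum-margin algorithm, the adaptive cross-validation estimate has a guarantee that does not depend on the function class. Resubstitution has no such guarantee, and neither does cross-validation at a smaller fraction of the training margin. Ordinary cross-validation has the same guarantee for penalised minimisation of the training error. In the range covered by Theorem 6, the bounds are optimal up to a constant factor.

Several questions remain. The constants in Theorem 6 are far apart, and we have not located the exact threshold between half an error and twelve errors per fold. Theorem 4 requires exact optimisation, while Theorem 9 covers other algorithms only when the fold hypotheses are close to the final one. It would be useful to find an intermediate condition that local search methods satisfy. Finally, the example in part 3 of Theorem 7 has many pairs of examples that are essential together but not separately. We do not know whether observing few such pairs suffices to certify that leave-one-out has small additive error.
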